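# A Short Completeness Proof for the Corrected Logic of Temporal and Jurisdictional Classifier Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal and jurisdictional classifier models describe legal cases together with their order in time and the courts that hear them. Di Florio, Dong and Rotolo state, without proof, that two calculi are sound and complete for these models and for their common law subclass. As printed, the statement is false. We make three corrections to the calculi and prove soundness and completeness for the corrected versions, leaving the language and both classes of models unchanged. The proof builds a finite model in one step and supplies missing case names afterwards. We assume infinitely many names. If there are finitely many, one axiom replaces the naming rule.

## 1 Introduction

A classifier that predicts judicial decisions ought to respect precedent. Which precedents bind depends on when they were decided and by which court. Di Florio, Dong and Rotolo [5] add these two dimensions to the classifier logic of Liu and Lorini [9], and use the resulting language to discuss overruling, decisions *per incuriam* and conflicts of precedents.

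Their main logical result, Proposition 3 of [5], says that the calculi $TJCL$ and $TJCL^+$ are sound and complete for the classes $\mathbf{TJCM}$ and $\overline{\mathbf{TJCM}}$. They indicate an approach through named canonical models, as in hybrid logic [2,7], but give no proof, and we know of none elsewhere.

That proposition cannot be proved literally. If $n$ is a name reserved for decided cases, the calculus proves "if this case is named $n$, it is decided". Its naming rule then yields "this case is decided", which fails at every pending case. In addition, an axiom about the names of pending cases is missing, and the axiom meant to make time total holds in every preorder.

In this work we correct these three points and prove both halves of the proposition for the corrected calculi, for all formulas and the original model classes. The simplification is that names need not be managed during the construction. We cut ordinary maximal consistent sets down to finitely many formulas. Almost all names are then unused, and any state that lacks a name can be given one. Beyond elementary modal reasoning, the only result we use is the ordinary Lindenbaum lemma.

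Section 2 presents the models and the calculi. Section 3 contains the proof. Section 4 shows why the corrections are needed, and Section 5 discusses earlier work.

## 2 Language, Models and Axiomatics

### 2.1 Temporal and Jurisdictional Classifier Models

The definitions in this subsection are from [5]. The set $Atm_0$ is the disjoint union of three non-empty sets: a countable set $\mathtt{Facts}$, a finite set $\mathtt{Courts}$ and a countable set $\mathtt{Names}$. A finite set $\mathtt{Names}_d\subseteq\mathtt{Names}$ is reserved for decided cases. Except in Remark 1, $\mathtt{Names}$ is infinite. The outcomes are $Val=\{0,1,?\}$, where $?$ means undecided. Throughout, $n,m,u,v$ are names, $c,c',c''$ are courts and $o,o'$ are outcomes.

**Definition 1 (Models).** The class $\mathbf{TJCM}$ consists of the tuples $C=(S,f,Jur,\le,\mathcal R)$ in which:

- $S\subseteq 2^{Atm_0}$ is non-empty, each $s\in S$ contains exactly one court, and $f:S\to Val$;
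- $Jur=(\mathtt{Courts},\mathcal H,\mathcal B)$, where $\mathcal H$ and $\mathcal B$ are binary relations on courts and $\mathcal H$ is transitive and irreflexive;
- $\le$ is a total preorder on $S$, and $\mathcal R$ assigns a set $\mathcal R(s)\subseteq S$ to each state $s$;
- **(N1)** every state contains a name;
- **(N2)** if $n\in s$, then $f(s)\neq{?}$ iff $n\in\mathtt{Names}_d$;
- **(N3)** distinct states share no name.

The subclass $\overline{\mathbf{TJCM}}$ is given by two more conditions:

- **(SD)** $\mathcal H\subseteq\mathcal B\subseteq\mathcal H\cup\{(c,c):c\in\mathtt{Courts}\}$;
- **(O)** if $f(s)\ne{?}$ and $f(s')={?}$, then $s\le s'$ and $s'\not\le s$.

In [5] the set of decided states is also required to be finite, which follows from (N1)–(N3). Since $\mathcal H$ is irreflexive, (SD) says that $\mathcal H$ and $\mathcal B$ agree on pairs of distinct courts.

**Definition 2 (Language and satisfaction).** With $p\in Atm_0$, the formulas are
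$$\varphi::=p\mid \mathsf t(o)\mid \mathtt H(c,c')\mid \mathtt B(c,c')\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid[\le]\varphi\mid \mathtt R^\forall\varphi .$$
The four kinds of atoms hold at $s$ iff $p\in s$, $f(s)=o$, $c\mathcal Hc'$ and $c\mathcal Bc'$, respectively. The connectives are classical. The boxes $\Box$, $[\le]$ and $\mathtt R^\forall$ quantify over $S$, $\{s':s\le s'\}$ and $\mathcal R(s)$, respectively.

We write $\Diamond\varphi$ for $\neg\Box\neg\varphi$ and $@_n\varphi$ for $\Box(n\to\varphi)$. The symbol $\blacksquare$ stands for any of the three boxes.

### 2.2 Axiomatics

**Definition 3 (The calculus of [5]).** The *base* has all propositional tautologies, modus ponens, necessitation for $\Box$, and the following axioms.

| Label | Axioms |
|---|---|
| Modal | S5 for $\Box$, S4 for $[\le]$, K for $\mathtt R^\forall$ |
| MIX | $\Box\varphi\to\blacksquare\varphi$ |
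| Value | $\bigvee_o\mathsf t(o)$, and $\mathsf t(o)\to\neg\mathsf t(o')$ for $o\ne o'$ |
| Court | $\bigvee_c c$, and $c\to\neg c'$ for $c\ne c'$ |
| Hier | $\neg\mathtt H(c,c)$, and $\mathtt H(c,c')\wedge\mathtt H(c',c'')\to\mathtt H(c,c'')$ |
| Glob | $\mathtt H(c,c')\to\Box\mathtt H(c,c')$, and $\mathtt B(c,c')\to\Box\mathtt B(c,c')$ |
| nam1 | $\Diamond(n\wedge\varphi)\to @_n\varphi$ |
| nam2 | $\neg\mathsf t(?)\leftrightarrow\bigvee_{n\in\mathtt{Names}_d}n$ |

$TJCL$ adds to the base:

- **(Total)** $@_n([\le]\varphi\to@_m\varphi)\vee @_m([\le]\varphi\to@_n\varphi)$;
- **(NAME)** from $n\to\varphi$ infer $\varphi$, if $n$ does not occur in $\varphi$.

**Definition 4 (The corrected calculus).** $TJCL_c$ adds to the base, instead:

- **(Total′)** $@_n([\le]\varphi\to@_m\varphi)\vee @_m([\le]\psi\to@_n\psi)$;
- **(NAME′)** from $u\to\varphi$ infer $\mathsf t(?)\to\varphi$, if $u\notin\mathtt{Names}_d$ and $u$ does not occur in $\varphi$;
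- **(nam3)** $u\to\mathsf t(?)$, for $u\notin\mathtt{Names}_d$.

For either calculus, the superscript $+$ indicates two further axioms from [5]:
$$\textbf{(SL)}\ \ \bigwedge_{c\ne c'}\big(\mathtt H(c,c')\leftrightarrow\mathtt B(c,c')\big),\qquad\qquad \textbf{(OL)}\ \ \Box\big(\mathsf t(?)\to[\le]\mathsf t(?)\big).$$

## 3 Soundness and Completeness

### 3.1 Soundness

**Proposition 1.** *$TJCL_c$ is sound for $\mathbf{TJCM}$, and $TJCL_c^+$ is sound for $\overline{\mathbf{TJCM}}$.*

*Proof.* The base, nam3, SL and OL are immediate from the corresponding conditions in Definition 1. In Total′, one disjunct is vacuously true if $n$ or $m$ names no state. Otherwise they name unique states $s$ and $s'$. The first disjunct holds if $s\le s'$, and the second if $s'\le s$.

For NAME′, suppose that $u\to\varphi$ is valid and $(C,s)\models\mathsf t(?)$. List the names that are neither in $\mathtt{Names}_d$ nor in $\varphi$ as $u_0=u,u_1,u_2,\dots$. Replace each $u_i$ by $u_{i+1}$ in every state, and then add $u$ to $s$, carrying over the rest of the structure. As $s$ is undecided, the result is a model of the same class. There $u$ holds at $s$, and hence so does $\varphi$. No atom of $\varphi$ was changed, so $(C,s)\models\varphi$. ∎

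### 3.2 Totality without Names

The completeness proof uses Total′ and NAME′ only to derive the following schema.

**Proposition 2.** *$TJCL_c$ proves*
$$\Box([\le]\varphi\to[\le]\psi)\ \vee\ \Box([\le]\psi\to[\le]\varphi).\tag{Lin}$$

*Proof.* First, for any formula $\theta$,
$$\text{if }\vdash n\to\theta\text{ for every name }n,\text{ then }\vdash\theta.\tag{1}$$
Indeed, nam2 gives $\vdash\neg\mathsf t(?)\to\theta$, and NAME′ gives $\vdash\mathsf t(?)\to\theta$.

Call a formula consistent if its negation is not provable. If $\Diamond\gamma\wedge\Diamond\delta$ is consistent, then so is $\gamma\wedge\Diamond\delta$, by S5. By (1), so is $n\wedge\gamma\wedge\Diamond\delta$ for some $n$, and therefore so is $\Diamond(n\wedge\gamma)\wedge\Diamond\delta$.

Put $\alpha=[\le]\varphi$ and $\beta=[\le]\psi$, and suppose that Lin is not provable. Two applications of the last observation give names $n,m$ such that
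$$\Diamond(n\wedge\alpha\wedge\neg\beta)\wedge\Diamond(m\wedge\beta\wedge\neg\alpha)\tag{2}$$
is consistent. S4 proves $\alpha\to[\le]\alpha$ and $\beta\to[\le]\beta$, so Total′ yields
$$\vdash @_n(\alpha\to@_m\alpha)\vee@_m(\beta\to@_n\beta).$$
In S5, the first disjunct and the first conjunct of (2) imply $@_m\alpha$, contradicting the second conjunct. The other disjunct is symmetric. So (2) is inconsistent after all. ∎

### 3.3 A Finite Model

Work in $TJCL_c$ or $TJCL_c^+$, and let $\varphi_0$ be consistent. A set of formulas is consistent if every finite conjunction of its members is. Lindenbaum's lemma says that every consistent set extends to a maximal consistent set (MCS). An MCS contains all theorems and respects the Boolean connectives [2, Section 4.2].

Fix an MCS $\Gamma\ni\varphi_0$. Let $W$ be the set of MCSs that contain exactly the same formulas of the form $\Box\psi$ as $\Gamma$. By axiom T,
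$$\text{if }\Box\psi\text{ is in some member of }W,\text{ then }\psi\text{ is in every member of }W.\tag{3}$$

Let $\Sigma$ consist of the subformulas of $\varphi_0$, the courts, the names in $\mathtt{Names}_d$, the three atoms $\mathsf t(o)$, and $[\le]\mathsf t(?)$. This set is finite and closed under subformulas. A *type* is a set $\Delta\cap\Sigma$ with $\Delta\in W$.

**Definition 5 (The model $C$).** For each type $a$, let $s_a$ be $a\cap Atm_0$, with one new name added if $a$ contains no name. The new names are pairwise distinct and lie outside $\Sigma$. Let $S$ be the set of all $s_a$, and put:

- $f(s_a)=o$ iff $\mathsf t(o)\in a$;
- $c\mathcal Hc'$ iff $\mathtt H(c,c')\in\Gamma$, and $c\mathcal Bc'$ iff $\mathtt B(c,c')\in\Gamma$;
- $s_a\le s_b$ iff every formula $[\le]\psi$ in $a$ is also in $b$;
- $s_b\in\mathcal R(s_a)$ iff $\psi\in b$ whenever $\mathtt R^\forall\psi\in a$.

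**Proposition 3.** *$C$ is well defined and belongs to $\mathbf{TJCM}$. If the calculus is $TJCL_c^+$, it belongs to $\overline{\mathbf{TJCM}}$.*

*Proof. Names.* (N1) holds by construction. Suppose that $\Delta,\Delta'\in W$ share a name $n$. If $\psi\in\Delta$, then $\Diamond(n\wedge\psi)\in\Delta$, so $@_n\psi\in\Delta$ by nam1, and $\psi\in\Delta'$ by (3). By symmetry, $\Delta=\Delta'$. Hence $s_a$ and $s_b$ share no name when $a\ne b$. This proves (N3). It also shows that $a\mapsto s_a$ is injective, so Definition 5 is unambiguous.

*Decisions and courts.* By Value, $f$ is a function. By Court, each state has exactly one court. By Hier, $\mathcal H$ is transitive and irreflexive. For names in $\Sigma$, (N2) follows from nam2 and nam3. Since $\mathtt{Names}_d\subseteq\Sigma$, a type with no name contains $\mathsf t(?)$ by nam2, and its new name is outside $\mathtt{Names}_d$. So (N2) holds for new names too.

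*Time.* The relation $\le$ is defined by an inclusion, so it is a preorder. If $s_a$ and $s_b$ were incomparable, there would be formulas $[\le]\varphi\in a\setminus b$ and $[\le]\psi\in b\setminus a$. By (3), neither disjunct of Lin could then be in $\Gamma$, contrary to Proposition 2.

*The subclass.* In $TJCL_c^+$, axiom SL gives (SD). Let $s_a$ be decided and $s_b$ undecided. Then $[\le]\mathsf t(?)$ is in $b$ by OL, and is not in $a$ by T. Thus $s_b\not\le s_a$, and totality gives (O). ∎

**Proposition 4.** *For every type $a$ and every $\psi\in\Sigma$, $(C,s_a)\models\psi$ iff $\psi\in a$.*

*Proof.* We use induction on formulas. For atoms in $Atm_0$ and decision atoms, the claim holds by definition, as the new names are outside $\Sigma$. By Glob and (3), all members of $W$ agree with $\Gamma$ on the atoms $\mathtt H(c,c')$ and $\mathtt B(c,c')$. The Boolean cases are immediate. It remains to treat $\blacksquare\psi\in\Sigma$. Write $a=\Delta\cap\Sigma$ with $\Delta\in W$.

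Suppose $\blacksquare\psi\in a$, and let $s_b$ be a $\blacksquare$-successor of $s_a$. Then $\psi\in b$: for $\Box$ by (3), for $[\le]$ by Definition 5 and T, and for $\mathtt R^\forall$ by Definition 5. By induction, $(C,s_a)\models\blacksquare\psi$.

Suppose $\blacksquare\psi\notin a$. The set $\{\chi:\blacksquare\chi\in\Delta\}\cup\{\neg\psi\}$ is consistent, since otherwise necessitation, MIX and K would put $\blacksquare\psi$ in $\Delta$. Extend it to an MCS $\Delta'$. If $\theta\in\Delta$ has the form $\Box\chi$ or $\neg\Box\chi$, then $\blacksquare\theta\in\Delta$ by S5 and MIX, so $\theta\in\Delta'$. Hence $\Delta'\in W$, and $b=\Delta'\cap\Sigma$ is a type that omits $\psi$.

Moreover, $s_b$ is a $\blacksquare$-successor of $s_a$. This is immediate for $\Box$ and $\mathtt R^\forall$, and for $[\le]$ it follows from the axiom $[\le]\chi\to[\le][\le]\chi$. By induction, $(C,s_a)\not\models\blacksquare\psi$. ∎

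We can now state the corrected form of [5, Proposition 3].

**Proposition 5 (Main result).** *$TJCL_c$ is sound and complete for $\mathbf{TJCM}$, and $TJCL_c^+$ is sound and complete for $\overline{\mathbf{TJCM}}$.*

*Proof.* Soundness is Proposition 1. If $\varphi$ is not provable, take $\varphi_0=\neg\varphi$. By Propositions 3 and 4, $\varphi$ fails at the state $s_{\Gamma\cap\Sigma}$ of a model in the required class. ∎

*Remark 1 (Finitely many names).* If $\mathtt{Names}$ is finite, Proposition 5 holds with NAME′ replaced by the axiom $\bigvee_{n\in\mathtt{Names}}n$. This axiom is valid by (N1) and gives (1) directly. Put all names into $\Sigma$. Every type then contains a name, and the rest of the proof is unchanged.

*Remark 2 (By-products).* Section 3.3 uses only the base, nam3 and Lin, together with SL and OL for the subclass. These therefore form sound and complete calculi with no naming rule. Also, a formula satisfiable in either class has a model in that class with at most $2^{|\Sigma|}$ states, built from $\Sigma$ and at most one new name per state. So satisfiability is decidable.

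*Remark 3 (Infinite sets of premises).* Proposition 5 concerns single formulas, and no sound finitary calculus can be strongly complete for either class. Each finite subset of $\{\neg n:n\in\mathtt{Names}\}$ holds in a model with one undecided state, but the whole set contradicts (N1).

## 4 Why the Corrections Are Needed

The proof above does not depend on this section. Here we refute the printed statement, and show that none of the three corrections can be omitted when $\mathtt{Names}_d\neq\emptyset$.

**Proposition 6.** *Let $\Lambda$ be $TJCL_c$ or $TJCL_c^+$.*

*I) If $\mathtt{Names}_d\ne\emptyset$, replacing NAME′ by NAME makes $\Lambda$ unsound.*

*II) If $\mathtt{Names}_d\ne\emptyset$, deleting nam3 makes $\Lambda$ incomplete.*

*III) Replacing Total′ by Total makes $\Lambda$ incomplete.*

*IV) $TJCL$ and $TJCL^+$ are incomplete. If $\mathtt{Names}_d\ne\emptyset$, they are also unsound.*

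*Proof.* All the structures below have empty $\mathcal H$, $\mathcal B$ and $\mathcal R$. Fix a court $c$ and distinct names $u,v\notin\mathtt{Names}_d$.

I) For $n\in\mathtt{Names}_d$, nam2 gives $n\to\neg\mathsf t(?)$, and NAME then gives $\neg\mathsf t(?)$. This is false in the model of $\overline{\mathbf{TJCM}}$ whose only state is the undecided case $\{c,u\}$.

II) Consider the structure with the single reflexive state $s=\mathtt{Names}\cup\{c\}$ and $f(s)=1$. It violates (N2), but Definition 2 still applies to it. Every axiom in Section 2.2 other than nam3 is true at $s$. Every rule preserves truth at $s$, because $s$ is the only state and carries all names. The valid formula $u\to\mathsf t(?)$ is false at $s$, so it cannot be derived without nam3.

III) Consider the structures that have only undecided states and satisfy the conditions for $\mathbf{TJCM}$ except possibly totality. They validate the base, nam3, SL and OL. The renaming argument of Proposition 1 shows that NAME′ preserves validity over them.

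They also validate Total. If its first disjunct fails, the state named $n$ satisfies $[\le]\varphi$, and so satisfies $\varphi$ by reflexivity. Then $@_n\varphi$ holds everywhere, and so does the second disjunct.

Now take two incomparable states $\{c,u\}$ and $\{c,v\}$. Here Lin fails for $\varphi=u$ and $\psi=v$, so this instance is not derivable. It is valid in $\mathbf{TJCM}$ by Propositions 1 and 2.

IV) If $\mathtt{Names}_d\ne\emptyset$, the arguments for I and II apply unchanged to the printed calculi. If $\mathtt{Names}_d=\emptyset$, then nam2 proves $\mathsf t(?)$, so NAME follows from NAME′. The printed calculi are then contained in the incomplete calculi of III. ∎

By the derivation in I, when $\mathtt{Names}_d\ne\emptyset$ the printed calculus is unsound for every model that contains a pending case. Such cases are what the classifier is meant to decide, so it is the calculus that has to change.

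## 5 Conclusion and Related Works

We have shown that the soundness and completeness claim of [5] fails as printed, and that it holds for both original model classes after three corrections to the calculi. We have not examined the later propositions of [5], which express notions of precedent in the language.

The approach indicated in [5] goes back to the named models of Gargov and Goranko [7]; see also [2, Section 7.3]. There one enlarges the language, proves a strengthened Lindenbaum lemma that provides named witnesses for diamonds, and extracts a model from the named sets. The witnesses come from a covering or pasting rule, which $TJCL$ does not list. Our proof needs no language extension, witness construction or pasting rule. Names are used in a short derivation of Lin, after which totality can be read off the definition of the order. One construction serves both classes.

The ingredients are classical. The order in Definition 5 is a form of the transitive filtration associated with Lemmon and Segerberg; see [2, Section 2.3]. Restricting to $W$ is the usual treatment of the universal modality, for which see Goranko and Passy [8]. Lin is a familiar S4.3 axiom with its outer boxes made universal, and Boutilier [3] axiomatised total preorders in a related bimodal language. Rule (1) is a simple case of the covering principle behind [7].

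Closest in method is the use of filtration to transfer results from modal logics to logics with names, studied in [7] and by Bezhanishvili and ten Cate [1]. It is also well known that naming rules are dispensable in the minimal hybrid logics; see [4, Section 1]. Our contribution is the correction of the calculi and a direct proof for these classifier models that relies on no transfer theorem.
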